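# Seeming spite: Gaussian profit shocks can drive memoryless Q-learning prices below Nash

Claude

*Autonomous unpublished manuscript*

**Abstract**

Lambin [2024] shows that Q-learning algorithms that stop experimenting may stay forever at a supra-competitive price. His algorithms receive their expected profits. We ask where they go if realized profits carry an additive Gaussian shock, however small. We consider memoryless algorithms with constant learning rates and finitely many experiments, in markets that have an *unbeatable* price profile, such as symmetric logit oligopoly. Suppose that no two firms have both the same effective learning rate and perfectly correlated shocks. Then, although no firm observes another, the algorithms act as if they compared profits. Almost surely, after some date at most one firm is away from its unbeatable price, and in a share of periods tending to one some firm best responds to the unbeatable prices of the others. In symmetric logit markets, all these prices are strictly below Nash when the grid contains them. Under a further symmetry condition, firms that do share their learning rate and shocks end up pricing as one firm. The results hold at fixed parameters and from any initial Q-values. They are asymptotic, and we do not bound the length of the transition.

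**Keywords:** algorithmic pricing, Q-learning, seeming collusion, relative profits, extreme values.

## 1 Introduction

Independent Q-learning algorithms often settle on high prices. Calvano et al. [2020] (hereafter CCDP) attribute this to learned punishments. Lambin [2024] finds the same phenomenon in algorithms that have no memory and cannot punish, and he explains it by inertia. Once experimentation ends, the algorithms go through a sequence of disappointing prices until one pays more than the stale values attached to the others. Nothing then moves them.

This last step relies on the algorithms being fed expected profits. With noisy profits, a run of bad sales will one day push the value of the current price below a stale value, and the search will resume. Where does this renewed search lead? One might expect it to return to the high price, or to act as a slow form of exploration and lead to Nash.

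In general it does neither. Call a price profile $w$ *unbeatable* if, whenever some firms depart from it, the firms that fare worst are among those that departed. In a symmetric logit market with cost $c$ and differentiation $\mu$, the unbeatable price is $c+\mu$, which is below the Nash price. Suppose that an unbeatable profile exists, that shocks are additive and Gaussian, and that memoryless algorithms experiment finitely often. Call two firms *twins* if they have the same effective learning rate and perfectly correlated shocks. We prove two results.

- **Without twins** (Theorem 1), the profiles played infinitely often are exactly $w$ and its unilateral deviations. Time concentrates on those with the largest gain to the deviator, measured relative to its noise. We find the exact exponential rate, on the scale $\sqrt{\log t}$, at which the share of each of the others vanishes. With the demand system of CCDP and a grid that contains the relevant prices, the firms charge 1.25 and 1.39. The Nash price is 1.47.
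- **With twins** that satisfy a symmetry condition (Theorem 2), each group of twins eventually posts a single price, and the first result applies to groups. In the symmetric logit market, a largest group acts as a cartel facing a fringe priced at $c+\mu$.

The mechanism has two parts. First, each abandoned price keeps the bad value at which it was abandoned, so ever rarer shocks are needed to move a firm. The firms' thresholds sink together, and the firm that earns less is then overwhelmingly likely to move first. Relative profits therefore decide *which* profiles are visited. Second, a profile lasts longer the more its worst-off firm earns. Absolute profits therefore decide *how long* each visit lasts.

The closest results on the exact stochastic process concern deterministic profits and persistent, vanishingly rare exploration. Dolgopolov [2024] treats the prisoner's dilemma. Xu and Zhao [2026] show that only the Nash state is stochastically stable in a class of two-player Bertrand-style games, and they report an extension to Cournot and smooth Bertrand competition. Our theorem gives the Nash price in their Bertrand-style class, where that price is unbeatable, but selects a different outcome with differentiated products. It is also an almost sure statement for any number of firms, with no parameter sent to a limit. Banchio and Mantegazza [2022] use a fluid limit to explain high prices by a coupling of Q-values. Douglas et al. [2026] and Conjeaud et al. [2026] stress the role of synchrony. Like Meylahn and Schäfer [2026], we measure outcomes by shares of time. Simulations with noisy profits point in both directions: noise lowers prices in Hansen et al. [2021] and hampers the learning of competitive prices in Colliard et al. [2026].

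Several ingredients come from elsewhere. Greedy memoryless Q-learning is the payoff-assessment rule of Sarin and Vahid [1999], who obtain maxmin choices for a single agent facing finitely many states. The persistence of unlucky estimates is the "hot stove" effect of Denrell and March [2001]. Unbeatable actions, and their link with spite and Walrasian outcomes, are studied by Schaffer [1989], Vega-Redondo [1997] and Duersch et al. [2012]. In that literature the comparison of profits is built in, through selection or imitation. To our knowledge, it has not been derived before for Q-learners that see only their own profit.

Section 2 presents the model and Section 3 the theory. Section 4 applies it to standard markets. Section 5 discusses policy and limitations, and Section 6 concludes. Two technical proofs are in the appendix.

## 2 The exploitation phase with realized profits

### 2.1 Market and algorithms

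There are $n\ge2$ firms. Firm $i$ chooses from a finite set $\mathcal P_i$ of at least two prices. If the profile in period $t$ is $a_t$, it earns $\pi_i(a_t)+\sigma_i\xi_{i,t}$, with $\sigma_i>0$. The vectors $\xi_t$ are i.i.d. centered Gaussian, with unit variances and arbitrary correlations $\rho_{ij}$.

Firm $i$ starts from arbitrary Q-values and updates only the value of the price it has just posted:

$$Q_i(a_{i,t})\leftarrow(1-\alpha_i)Q_i(a_{i,t})+\alpha_i\Big(\pi_i(a_t)+\sigma_i\xi_{i,t}+\delta_i\max_pQ_i(p)\Big),\tag{1}$$

where $\alpha_i\in(0,1]$ and $\delta_i\in[0,1)$. With probability $\epsilon_{i,t}$ it experiments with a random price, independently of the shocks. Otherwise it posts its greedy price, the one with the highest value, with ties broken by a fixed rule.

We assume $\sum_t\epsilon_{i,t}<\infty$. This covers both the two-step policy of Lambin [2024] and the exponential decay of CCDP. There is then almost surely a last experiment. We condition on the exploration draws and on the history up to that date, so we may suppose that play is always greedy.

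Define

$$\lambda_i=\alpha_i(1-\delta_i),\qquad s_i=\sigma_i\sqrt{\lambda_i/(2-\lambda_i)}.$$

Here $\lambda_i$ is the effective learning rate, and $s_i$ is the stationary standard deviation of $(1-\delta_i)Q_i$ at a fixed profile. Firms $i$ and $j$ are **twins** if $\lambda_i=\lambda_j$ and $\rho_{ij}=1$. This is an equivalence relation, whose classes we call **blocs**.

### 2.2 Unbeatable prices

**Assumption 1.** *There is a profile $w$ such that, with*

$$u_i(a)=\frac{\pi_i(a)-\pi_i(w)}{s_i},\qquad M(a)=\min_j u_j(a),$$

*we have $u_i(a)>M(a)$ whenever $a\neq w$ and $a_i=w_i$.*

For two symmetric firms with $s_1=s_2$, a common price $w$ qualifies if it earns strictly more than any other price it meets. The assumption consists of finitely many strict inequalities, so it survives small changes in profits and in the $s_i$. Section 4 verifies it in standard markets. We write $\Delta>0$ for the smallest of the gaps $u_i(a)-M(a)$ in Assumption 1, and $U=\max_{i,a}|u_i(a)|$.

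Rescale the values as $q_i=((1-\delta_i)Q_i-\pi_i(w))/s_i$. Under greedy play, (1) becomes

$$q_i(a_{i,t})\leftarrow\phi_i\,q_i(a_{i,t})+(1-\phi_i)u_i(a_t)+\psi_i\xi_{i,t},\qquad \phi_i=1-\lambda_i,\quad\psi_i=\sqrt{1-\phi_i^2}.\tag{2}$$

## 3 A theory of long-run prices

### 3.1 Sinking thresholds

A price that a firm is not posting is *idle*, and its **depth** is $-q_i(p)$. Let $\ell_i$ be the smallest depth of firm $i$, and let $L=\min_i\ell_i$. The total number of depths is $N=\sum_i(|\mathcal P_i|-1)$.

Firm $i$ switches when the value of its posted price falls below $-\ell_i$. The depth $\ell_i$ is then replaced by a larger one, that of the abandoned price. Hence $\ell_i$ and $L$ never decrease.

A **spell** is a maximal run of periods with the same profile. For a spell with profile $A$ and length $T$, put

$$D_i=\ell_i+u_i(A),\qquad H=\min_iD_i,$$

so that $|H-L|\le U$. Let $V_i$ be $u_i(A)$ minus the value of firm $i$'s posted price after the last update of the spell. Firm $i$ switches if $V_i>D_i$, and its abandoned price then gets depth $V_i-u_i(A)$. We write $A_k,T_k,L_k$ for the $k$-th spell and $\mathcal F_k$ for the history at its start.

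**Lemma 1.** *Almost surely, there are infinitely many spells, $L_k\to\infty$, and for all large $k$ every value at the start of spell $k$ is at most $L_k^3$ in absolute value.*

*Proof.* Let $z=(\log t)^{1/4}$. By Borel–Cantelli, for all large $t$ every shock up to date $t$ is at most $2z^2$ in absolute value. By (2), all values up to date $t$ are then at most $Cz^2$ in absolute value, for a constant $C$.

A given run of $\lceil z\rceil$ shocks of firm $i$ lies entirely below $-z$ with probability $e^{-O(z^3)}=t^{-o(1)}$. There are $t^{1-o(1)}$ disjoint runs before $t$, so by Borel–Cantelli one of them does so for all large $t$.

Since $\psi_i\ge1-\phi_i$, each update in this run takes a value $q$ to at most $\phi_iq+(1-\phi_i)(U-z)$. Some price is updated at least $z/|\mathcal P_i|$ times in the run. Just before the last of these updates, it is greedy and its value is at most

$$U-z+\phi_i^{\,z/|\mathcal P_i|-1}(Cz^2+z)\le -z/2.$$

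So $\ell_i\ge z/2$ at date $t$, for every $i$. Depths change only at switches, and $Cz^2\le(z/2)^3$ for large $t$. All three claims follow. □

Call a spell **regular** if $L\ge L_*$ and the values of the posted prices at its start are at most $L^3$ in absolute value. The constant $L_*$ comes from the next lemma and may be enlarged. Let $\bar\Phi$ be the standard normal upper tail. We use two standard facts:

$$\bar\Phi(z+y)\le e^{-zy}\,\bar\Phi(z)\quad(z,y\ge0),\qquad \frac{\bar\Phi(z+y/z)}{\bar\Phi(z)}\to e^{-y}\quad(z\to\infty),\tag{3}$$

the second locally uniformly in $y$.

**Lemma 2.** *Fix $\eta\in(0,1)$. There are $\kappa\in(0,1)$ and $L_*$ such that the following holds conditionally on the history at the start of a regular spell, with $\varepsilon=e^{-\kappa L}$.*

*(a) With probability at least $1-\varepsilon$:*

- *(T1) $|\log T-H^2/2|\le\eta L$;*
- *(T2) $-2L\le V_i\le H+\eta$ for all $i$;*
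- *(T3) any two firms with $V_i>H$ and $V_j>H$ are twins;*
- *(T4) any two twins satisfy $|V_i-V_j|\le e^{-L^2}$.*

*(b) There is $\beta\in[\bar\Phi(H),n\bar\Phi(H)]$ such that, for all $i$ and all $z\ge D_i$,*

$$\big|\mathbb P(V_i>z)-\bar\Phi(z)/\beta\big|\le\varepsilon.$$

The proof is in Appendix A. A regular spell that satisfies (T1)–(T4) is **typical**. By (T2), the values of the posted prices after a typical spell are at most $2L+U$ in absolute value. A typical spell is therefore followed by a regular one.

**Lemma 3.** *For every $\theta\in(0,1)$ there is a constant $C_\theta$ such that*

$$\mathbb E\Big[\sum_{j\ge k,\ j\text{ regular}}e^{-\theta L_j}\ \Big|\ \mathcal F_k\Big]\le C_\theta\, e^{-\theta L_k/2}.$$

*Almost surely, $\sum_ke^{-\theta L_k}<\infty$ and all but finitely many spells are typical.*

*Proof.* Let $\Psi$ be the sum of $e^{-\theta b/2}$ over the $N$ depths $b$. It is positive, never increases, and is at most $Ne^{-\theta L/2}$.

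In a regular spell, take $i$ with $D_i=H$, so that $\ell_i\le L+2U$. By Lemma 2(b) and (3), $V_i>H+1/L$ with probability at least $1/(4n)$. In that case $\Psi$ falls by at least

$$e^{-\theta(L+2U)/2}\big(1-e^{-\theta/(2L)}\big),$$

which exceeds a constant multiple of $e^{-\theta L}$. Summing the expected falls of $\Psi$ gives the inequality.

Taking $\theta=\kappa$ shows that the expected number of regular spells that are not typical is finite. By Lemma 1, all late spells are regular. □

The firms thus get too few opportunities to switch for unlikely switches to keep occurring. This is the key difference from a model with persistent exploration.

### 3.2 Seeming spite explained

From now on, take $\eta<\min(1,\Delta/2)$. Call a spell **balanced** if

- (B1) every idle $w_i$ has depth at most $L+\eta$, and
- (B2) every depth is at most $L+2\eta$.

**Lemma 4.** *(a) At the end of a typical spell satisfying (B1), no firm abandons $w_i$ unless $A=w$. Every new depth is at most $L+2\eta$, and the next spell satisfies (B1).*

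*(b) Almost surely, infinitely many spells have profile $w$, and all late spells are balanced.*

*Proof.* Let firm $i$ switch at the end of a typical spell, creating a depth $b>\ell_i$. By (T2),

$$b\le\ell_j+u_j(A)-u_i(A)+\eta\qquad\text{for every }j.\tag{4}$$

Suppose that $A\ne w$ and $A_i=w_i$, and take $j$ with $u_j(A)=M(A)$. By Assumption 1, $w_j$ is idle and

$$b\le\ell_j-\Delta+\eta\le(\text{depth of }w_j)-\Delta+\eta.\tag{5}$$

(a) Under (B1), inequality (5) would give $b\le L+2\eta-\Delta<L$, which is impossible. So $w_i$ is abandoned only when $A=w$, and (4) then gives $b\le L+\eta$. If another price is abandoned, $w_i$ is idle and $\ell_i\le L+\eta$. Then (4) with $j=i$ gives $b\le L+2\eta$. Since $L$ never decreases, (B1) persists.

(b) Consider late spells, all of which are typical. As long as the profile differs from $w$, (5) shows that the largest depth among the idle $w_j$ cannot increase. That depth is at least $L_k$, which tends to infinity. So the profile must return to $w$.

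At $w$, condition (B1) is vacuous. By (a), it holds ever after, and each new depth satisfies (B2). The older depths disappear because $L_k\to\infty$. □

A firm at its unbeatable price therefore outwaits any rival that is away from its own, exactly as if it knew that it was ahead.

### 3.3 Long-run prices

Let $f_t(a)$ be the share of the first $t$ periods in which profile $a$ is played.

**Theorem 1.** *Suppose that Assumption 1 holds and that no two firms are twins. Let $\mathcal R$ be the set of profiles that differ from $w$ in at most one coordinate, and let $M^*=\max_{a\in\mathcal R}M(a)$. Almost surely:*

*(i) the profiles played infinitely often are exactly those in $\mathcal R$;*

*(ii) for every $a\in\mathcal R$,*

$$\lim_{t\to\infty}\frac{\log f_t(a)}{\sqrt{2\log t}}=M(a)-M^*.$$

*In particular, the share of periods spent at the maximizers of $M$ on $\mathcal R$ tends to one.*

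*Proof.* Consider late spells, which are typical and balanced. By (T3), only one firm switches at a time. By Lemma 4, the profile $w$ occurs, and no firm leaves $w_i$ while another firm is away from $w_j$. So play eventually stays in $\mathcal R$. The rest of (i) follows from (ii).

By (B2), we have $L+M(A)\le H\le L+M(A)+2\eta$. With (T1), this gives, for all late $j$,

$$\Big|\log T_j-\tfrac12\big(L_j+M(A_j)\big)^2\Big|\le4\eta L_j.\tag{6}$$

Let period $t$ belong to spell $k$, and let $a\in\mathcal R$.

*Upper bound.* Since $L_j$ is nondecreasing, $ke^{-\eta L_k}\le\sum_je^{-\eta L_j}$, which is finite by Lemma 3. Summing the bounds (6) on $T_j$ over the at most $k$ spells with profile $a$ gives, for large $t$,

$$\log\big(tf_t(a)\big)\le\tfrac12\big(L_k+M(a)\big)^2+6\eta L_k.$$

*Lower bound.* By (B2) and Lemma 4(a), $L_{j+1}\le L_j+2\eta$ for late $j$. Let $k'$ be the last spell with $L_{k'}<L_k-4\eta$. Then

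$$L_{k'}\ge L_k-6\eta,\qquad L_{k-1}>L_{k'}+2\eta.$$

By (B2), no price can remain idle throughout spells $k',\dots,k-1$. So every firm posts each of its prices in these spells, and every profile of $\mathcal R\setminus\{w\}$ occurs among them. So does $w$, which must separate deviations by different firms. These spells are complete at date $t$, so (6) gives, for large $t$,

$$\log\big(tf_t(a)\big)\ge\tfrac12\big(L_k+M(a)\big)^2-11\eta L_k.$$

Letting $\eta\to0$ along a sequence, we obtain

$$\log\big(tf_t(a)\big)=\tfrac12L_k^2+M(a)L_k+o(L_k).$$

Summing $tf_t(a)$ over profiles gives $\log t=\frac12L_k^2+M^*L_k+o(L_k)$. Hence $L_k\sim\sqrt{2\log t}$, and subtracting the two expressions proves (ii). □

By Assumption 1,

$$M(p,w_{-i})=\frac{\pi_i(p,w_{-i})-\pi_i(w)}{s_i}.$$

In almost all periods, therefore, a firm with the largest normalized gain best responds to $w$, while all other firms post $w$. The initial values and the exploration phase play no role. The discount factors matter only through the ratios $s_i/s_j$.

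**Corollary 1.** *Under the assumptions of Theorem 1, suppose that each firm's profit and its largest best response are nondecreasing in its rivals' prices. Then the stage game has a pure Nash equilibrium $a^N$ such that, almost surely, in a share of periods tending to one, $a_t\le a^N$ and $\pi_i(a_t)\le\pi_i(a^N)$ for all $i$.*

*Proof.* Let $B$ be the map of largest best responses. If $p<w_i$ and $j\ne i$, then $u_i(p,w_{-i})<u_j(p,w_{-i})\le0$. So $B(w)\ge w$, and the iterates of $B$ from $w$ increase to a fixed point $a^N\ge B(w)$. Any maximizer $a$ of $M$ on $\mathcal R$ satisfies $a\le B(w)\le a^N$. Hence $\pi_i(a)\le\pi_i(a_i,a^N_{-i})\le\pi_i(a^N)$. □

### 3.4 Twins

Twins can be dislodged by the same shock. We treat them when they are interchangeable in the following sense.

**Assumption 2.** *In each bloc with at least two firms, the members have the same price set and the same $w_i$. Their prices can be listed as $p_1=w_i,p_2,\dots,p_m$ so that, for any members $i,j$ and any profile $a$, we have $u_i(a)=u_j(a)$ if $a_i=a_j$, and $u_i(a)>u_j(a)$ if $a_i$ comes before $a_j$.*

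**Lemma 5.** *Under Assumptions 1 and 2, almost surely there is a date after which all members of a bloc post the same price in every period.*

The proof is in Appendix B. In Lambin [2024], the firms move in lockstep because the mean-field assumption gives them identical Q-values. Lemma 5 shows that twins reach lockstep from arbitrary Q-values.

**Theorem 2.** *Suppose that Assumptions 1 and 2 hold. Then the conclusions of Theorem 1 hold with $\mathcal R$ defined as the set of profiles in which the members of one bloc post a common price and every other firm $j$ posts $w_j$.*

*Proof.* By Lemma 5, each bloc eventually posts a single price. By (T3), only one bloc switches at a time in late spells. The proof of Theorem 1 then applies with blocs in place of firms. If there is only one bloc, $w$ occurs among spells $k',\dots,k-1$ because that bloc posts each of its prices. □

## 4 Application

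### 4.1 Markets with an unbeatable profile

Logit profits are

$$\pi_i(a)=\frac{(a_i-c_i)\,e_i(a_i)}{1+\sum_je_j(a_j)},\qquad e_i(p)=e^{(v_i-p)/\mu}.$$

We call a market *symmetric* if the firms have the same demand, costs, grid and $s_i$.

**Symmetric logit, any $n$.** At any profile, the firms' profits are ranked as the numbers $g(a_i)$, where $g(p)=(p-c)e^{-p/\mu}$. Assumption 1 holds if $g$ has a unique maximizer on the grid. Assumption 2 holds as well if $g$ takes distinct values on the grid. The unconstrained maximizer of $g$ is $c+\mu$.

**Any logit duopoly, barring ties.** Costs, qualities, grids and the $s_i$ may all differ. For $x\in\mathbb R$, let

$$G_1(p)=\Big(\frac{p-c_1}{s_1}-x\Big)e_1(p),\qquad G_2(p)=\Big(\frac{p-c_2}{s_2}+x\Big)e_2(p).$$

Then $\pi_1(a)/s_1-\pi_2(a)/s_2-x$ has the sign of $G_1(a_1)-G_2(a_2)-x$. The function $x\mapsto\max G_1-\max G_2-x$ is continuous and strictly decreasing from $+\infty$ to $-\infty$. Take its root, and suppose that the maximizers $w_1,w_2$ are unique there. Then $u_1-u_2=\pi_1/s_1-\pi_2/s_2-x$. This is positive when only firm 2 deviates and negative when only firm 1 does, which is Assumption 1.

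**Symmetric Cournot, any $n$.** Let actions be quantities, with decreasing inverse demand $P$ and strictly convex cost $C$. Let the grid contain the Walrasian quantity $w$, which maximizes $P(nw)x-C(x)$. The following argument is in the spirit of Vega-Redondo [1997]. At a profile $a\ne w$ with total output $X$, some firm $j$ has $a_j\ne w$ and $(a_j-w)(X-nw)\ge0$. If $a_i=w$, then

$$\pi_j(a)-\pi_i(a)\le P(nw)(a_j-w)-C(a_j)+C(w)<0,$$

so Assumption 1 holds.

**The Bertrand-style games of Xu and Zhao [2026].** Starting from the lowest price, a firm that raises its price loses strictly, while its rival does not lose. So the lowest price is unbeatable for any $s_1,s_2$. It is also the Nash price, and without twins Theorem 1 selects it.

### 4.2 Explicit prices under logit demand

Take the symmetric logit market, with $c+\mu$ on the grid and $g$ taking distinct values there. Put $\Gamma=e^{(v-c)/\mu-1}$. If $d$ firms post $c+\mu(1+y)$ and the others post $c+\mu$, each of the $d$ firms earns

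$$\frac{\mu\Gamma(1+y)}{(1+(n-d)\Gamma)e^y+d\,\Gamma}.$$

For $y<0$, this is less than the profit at $w$. For $y>0$, it increases strictly with $d$. For given $d$, it is maximized at the solution $y_d>0$ of

$$y\,e^{y}=\frac{d\,\Gamma}{1+(n-d)\Gamma}.\tag{7}$$

Let $d$ be the size of the largest bloc, and let the grid contain $c+\mu(1+y_d)$. By Theorem 2, in a share of periods tending to one, a bloc of size $d$ posts this price and all other firms post $c+\mu$.

For $d=n$, this is the monopoly price. The Nash price of the continuous game is $c+\mu(1+y^N)$, where $y^N$ solves

$$y\,e^y=\frac{\Gamma}{1+(n-1)\Gamma e^{-y}}.$$

Comparing with (7) gives $y^N>y_1>0$. Without twins, every long-run price is therefore strictly below Nash.

Table 1 evaluates these formulas for the demand system of CCDP ($n=2$, $c=1$, $v=2$, $\mu=1/4$).

| Outcome | Prices | Expected profits |
|---|---|---|
| No twins (Theorem 1) | 1.250 and 1.387 | 0.154 and 0.137 |
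| Nash equilibrium | 1.473 | 0.223 |
| Twins (Theorem 2) | 1.925 | 0.337 |

*Table 1: Long-run outcomes on a grid that contains these prices.*

The grid actually used by CCDP starts at about 1.43, and this lowest price is then the unbeatable one. Without twins, the long-run prices on that grid are its two lowest points, 1.43 and 1.47, against 1.74 in the noiseless analysis of Lambin [2024]. A grid that starts just below the Nash price thus makes seeming spite look like convergence to Nash.

## 5 Policy implications and limitations

Lambin [2024] proposes to restrict simultaneous experimentation. In our setting, the long-run outcome does not depend on the timing of finitely many experiments. What matters is whether the same shocks dislodge several algorithms at once. A market of logit twins posts the monopoly price almost always, with occasional joint departures triggered by exceptionally bad shocks. This resembles the price wars of Green and Porter [1984], although no firm monitors another.

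That outcome is fragile. Add a small independent Gaussian term to the reward of each algorithm. Assumption 1 survives, no twins remain, and Theorem 1 applies. No firm has to be forced to experiment.

Three limitations should be kept in mind.

1. The theorems are asymptotic, and we do not bound the date at which the long-run regime begins. With small shocks, leaving Lambin's rest point already requires a very rare event, so his prediction may well be the relevant one at commercial horizons.
2. The proofs use additive Gaussian shocks, whose tails are unbounded and whose extremes rarely coincide. We make no claim for bounded or heavy-tailed shocks, or for variances that depend on prices.
3. We do not treat algorithms with memory, or markets without an unbeatable profile.

## 6 Conclusion

The inertia that holds memoryless Q-learners at high prices has a second consequence once profits carry Gaussian shocks. In markets with an unbeatable profile, the firms' stale values sink to a common level, and the firm that fares worst is the one that moves. Algorithms that know nothing about their rivals then behave as if they cared about relative profits, and long-run prices can lie well below Nash. In symmetric logit markets, firms that share a learning rate and all their shocks act as a single firm. The same learning rule thus produces both seeming spite and seeming collusion.

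# APPENDIX

## A One spell: proof of Lemma 2

We use the blocking method of extreme value theory (Leadbetter et al. [1983]). Call a quantity *negligible* if it is at most $e^{-\kappa'L}$ for some $\kappa'>0$ and all large $L$, uniformly over regular spells. Let $\bar\phi=\max_i\phi_i<1$ and $r=\lceil L^3\rceil$.

Count time from the start of the spell. Let $W_{i,t}$ be $u_i(A)$ minus the value of firm $i$'s posted price. By (2),

$$W_{i,t}=\phi_iW_{i,t-1}-\psi_i\xi_{i,t},\qquad W_{i,0}\le D_i,\qquad|W_{i,0}|\le L^3+U.$$

Continue this recursion beyond the end of the spell. Then $T$ is the first date at which $W_t$ enters

$$E=\{z\in\mathbb R^n:\ z_i>D_i\text{ for some }i\},$$

and $V=W_T$.

**Step 1: no early exit.** For $t\ge1$, $W_{i,t}$ has mean at most $\bar\phi D_i$ and variance at most one. So $\mathbb P(T\le r)\le nr\,\bar\Phi((1-\bar\phi)H)$, which is negligible.

**Step 2: a stationary approximation.** For $t>r$, define

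$$Z_{i,t}=-\frac{\psi_i}{\sqrt{1-\phi_i^{2r}}}\sum_{l=0}^{r-1}\phi_i^l\,\xi_{i,t-l}.$$

The sequence $Z_t$ is stationary with standard normal coordinates. Its terms at distance $r$ or more use disjoint shocks, and twins have equal coordinates. Let $\nu$ be the law of $Z_t$, and put $\beta=\nu(E)\in[\bar\Phi(H),n\bar\Phi(H)]$. We have

$$W_{i,t}-Z_{i,t}=\phi_i^rW_{i,t-r}+\Big(\sqrt{1-\phi_i^{2r}}-1\Big)Z_{i,t},$$

whose expected absolute value is $O(L^3\bar\phi^{\,r})$. By Markov's inequality, the bounded normal density and a union bound, outside an event of negligible probability,

$$|W_{i,t}-Z_{i,t}|\le e^{-2L^2}<|Z_{i,t}-D_i|\qquad\text{for all }i\text{ and }r<t\le e^{L^2}.$$

Let $T'$ be the first date after $r$ with $Z_t\in E$. If these inequalities hold, $T>r$ and $T'\le e^{L^2}$, then

$$T=T'\qquad\text{and}\qquad|V_i-Z_{i,T'}|\le e^{-2L^2}\ \text{ for all }i.\tag{8}$$

**Step 3: extremes rarely come in pairs.** If $t<t'$, the correlation of $Z_{i,t}$ and $Z_{j,t'}$ is at most $\phi_j$. Indeed, the fresh shock $\xi_{j,t'}$ accounts for at least $\psi_j^2$ of the variance of $Z_{j,t'}$.

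At equal dates, the correlation tends to $\rho_{ij}\psi_i\psi_j/(1-\phi_i\phi_j)$ as $L\to\infty$. Since

$$(1-\phi_i\phi_j)^2-\psi_i^2\psi_j^2=(\phi_i-\phi_j)^2,$$

this limit is below one unless $i$ and $j$ are in the same bloc.

So there is $\gamma\in(0,1)$ that bounds the correlation, for large $L$, whenever the dates or the blocs differ. Considering the sum of the two variables, we then have, for some $c_0>0$,

$$\mathbb P(Z_{i,t}>H-1,\ Z_{j,t'}>H-1)\le\bar\Phi\Big((H-1)\sqrt{2/(1+\gamma)}\Big)\le\beta e^{-c_0L^2}.\tag{9}$$

**Step 4: blocking.** Divide the dates after $r$ into windows of length $h=\lceil e^L\rceil$, each followed by a gap of length $r$. The windows are i.i.d. For a Borel set $F\subset E$, let $\chi(F)$ be the probability that a window contains a visit to $E$ and that its first visit lies in $F$. By (9),

$$h\nu(F)-h^2n^2\beta e^{-c_0L^2}\le\chi(F)\le h\nu(F).$$

The first visit that falls inside a window has law $\chi/\chi(E)$. Its total variation distance from $\nu(\cdot\mid E)$ is therefore negligible. Also, $\chi(E)\ge h\beta/2$.

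Let $J=\lceil e^{\eta L/2}/(h\beta)\rceil$. The following three events have negligible probability.

- None of the first $J$ windows contains a visit. The probability is at most $\exp(-e^{\eta L/2}/2)$.
- One of the first $J$ gaps contains a visit. The probability is at most $Jr\beta\le2re^{-L/2}$.
- $T'\le e^{-\eta L/2}/\beta$. The probability is at most $e^{-\eta L/2}$.

Outside these events, $T'$ falls in a window and

$$e^{-\eta L/2}/\beta<T'\le5e^{\eta L/2}/\beta\le e^{L^2}.$$

Hence (8) holds outside an event of negligible probability, and the law of $Z_{T'}$ is at negligible total variation distance from $\nu(\cdot\mid E)$.

**Step 5: conclusion.** Since $\log(1/\beta)=H^2/2+O(\log L)$, the last display gives (T1). Property (T4) follows from (8).

Under $\nu(\cdot\mid E)$, the probability that some coordinate exceeds $H+\eta/2$ or lies below $1-2L$ is negligible by (3). The probability that two coordinates from different blocs exceed $H-1$ is negligible by (9). With (8), these facts give (T2) and (T3).

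Finally, let $z\ge D_i$. Outside an event of negligible probability, Step 2 shows that $Z_{i,T'}>z+e^{-2L^2}$ implies $V_i>z$, which in turn implies $Z_{i,T'}>\max(D_i,z-e^{-2L^2})$. Under $\nu(\cdot\mid E)$, both events concerning $Z$ have probability within $e^{-2L^2}/\beta$ of $\bar\Phi(z)/\beta$. This proves (b). □

## B Twins fall into lockstep: proof of Lemma 5

Fix a bloc with at least two members. Call it **aligned** in a spell if its members post the same price, rank their idle prices in the same strict order of depth, and any two members' depths $b,b'$ for the same price satisfy $|b-b'|\le e^{-2\min(b,b')}$. We show that alignment occurs infinitely often and is lost finitely often. Throughout, $L$ exceeds a large deterministic constant.

**Step 1: the depths bunch together.** Choose $K$ with $n^2e^{-K}+Ne^{-K/2}\le1/4$. Call a spell *tight* if it is regular, has profile $w$, and has all depths at most $L+3K/L$. We claim that, from any regular balanced spell $k_0$ with profile $w$, a tight spell is reached with probability at least $1/2$.

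Let $x$ be the largest depth in spell $k_0$, and let $h=K/x$. Let $k_1$ be the first spell from $k_0$ on with profile $w$ and $L\ge x$. It is almost surely finite by Lemmas 1 and 4. We bound two kinds of failure in the regular spells from $k_0$ to $k_1-1$.

The first is that a spell with profile $w$ creates a depth above $x+h$. In such a spell, choose $i$ with $\ell_i=L<x$. By Lemma 2(b) and (3), the conditional probability of failure is at most

$$n\bar\Phi(x+h)/\beta+n\varepsilon\le ne^{-K}\,\mathbb P(V_i>x)+2n\varepsilon.$$

If $V_i>x$, firm $i$ returns to $w_i$ only when all its depths exceed $x$, and it is never chosen again. So the event $V_i>x$ occurs at most $n$ times in total.

The second is that a firm with $\ell_i\le x+h$ creates a depth above $x+2h$. For each such firm, the conditional probability is at most

$$e^{-K/2}\,\mathbb P\big(V_i-u_i(A)>x+h\big)+2\varepsilon.$$

The event on the right reduces the number of depths that are at most $x+h$. So it occurs at most $N$ times in total.

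Now sum over spells and use Lemma 3. The probability of a failure, or of a spell that is not typical, is at most

$$n^2e^{-K}+Ne^{-K/2}+(4n+1)C_\kappa e^{-\kappa L_{k_0}/2}\le\tfrac12.$$

Otherwise, by Lemma 4(a), $w_i$ is abandoned only at profile $w$, and it then gets depth at most $x+h$. Any other price is abandoned by a firm whose $w_i$ is idle, so that $\ell_i\le x+h$, and it gets depth at most $x+2h$. In spell $k_1$ all depths thus lie in $[x,x+2h]$, and this spell is tight.

**Step 2: from a tight spell to alignment.** Freeze $L$ at its value in the tight spell, and call $L(b-L)$ the *position* of a depth $b$. Initially all positions lie in $[0,3K]$.

Consider this or a later regular spell in which every firm $j$ outside the bloc posts $w_j$. Let $I$ be the set of members whose price comes last in the list of Assumption 2, among the prices that the bloc currently posts. By Assumptions 1 and 2, $u_i(A)=M(A)$ for $i\in I$.

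A *move to $y$* is the event that the spell is typical, that exactly the firms in $I$ switch, and that their new depths have positions in $(y,y+3)$. Suppose that $y$ is bounded and is at least the position of $\ell_i$ for every $i\in I$. Then the probability of a move to $y$ is bounded away from zero.

To see this, fix $i\in I$. Since $H\ge L+M(A)$, Lemma 2(b) and (3) show that

$$y+1<L\big(V_i-M(A)-L\big)\le y+2$$

with probability at least $(e^{-y-1}-e^{-y-2})/n-o(1)$. Suppose that the spell is also typical. By (T4), all of $I$ switches, with positions in $(y,y+3)$. The other members do not switch, because their $D_j$ exceed $L+M(A)$ by a fixed positive amount. By (T3), no outsider switches.

We now prescribe moves in $m$ stages. Stage $j$ ends by *parking* $p_j$, that is, by giving it a greater depth than all the unparked prices.

- While the members are not all at $p_j$, make an ordinary move. The $d$-th ordinary move, counted over all stages, is to $y=3K+3(d-1)$.
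- Once all members post $p_j$, park it by a move to $y=3K+3nm^2+3(j-1)$.

During stage $j$, members post only the unparked prices $p_j,\dots,p_m$. A member at $p_j$ waits there, because it is not in $I$ until all members have arrived. Any other member, when it moves, places its abandoned price deeper than $p_j$, so it reaches $p_j$ within $m-1$ switches. There are therefore at most $nm^2$ ordinary moves. Unparked depths stay smaller than parked ones, and every prescribed $y$ satisfies the condition above.

After stage $m$, all members post $p_1$ and have $p_2,\dots,p_m$ idle in this order. By (T4), their depths for each price agree within $e^{-L^2}$. These depths are at most $L+1$, so the bloc is aligned. The number of moves is bounded, so the whole sequence has probability bounded away from zero.

By Lemmas 1 and 4, regular balanced spells with profile $w$ occur infinitely often. For any $k$, Steps 1 and 2 show that the conditional probability of alignment after spell $k$ is infinitely often above a fixed positive constant. By Lévy's zero-one law, alignment after spell $k$ occurs almost surely.

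**Step 3: alignment persists.** Take a regular spell in which the bloc is aligned. Call it a *near tie* if some member $j$ switches and its new depth lies within $e^{-L}$ of one of its previous depths.

This requires $V_j$ to fall in one of boundedly many intervals of length at most $2e^{-L}$ contained in $[D_j,\infty)$. On $[H,\infty)$, the normal density is at most $2L\bar\Phi(H)$. By Lemma 2(b), a near tie therefore has probability $O(Le^{-L}+\varepsilon)$. By Lemma 3, near ties almost surely occur finitely often.

Suppose now that the spell is typical and is not a near tie. If no member switches, alignment persists. If member $j$ switches, consider any other member $i$. Its depths are within $e^{-2L}$ of those of $j$. By (T4) and Assumption 2, $V_i-u_i(A)$ is within $e^{-L^2}$ of $V_j-u_j(A)$.

So $i$ also switches, to the same price, and its new depth takes the same rank. By (T2), the new depths are at most $L+2U+1$, so their difference satisfies the bound required for alignment.

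Alignment is thus lost only finitely often. Since it occurs infinitely often, it eventually holds forever. □
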